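# Zeroth-Order Variance Reduction for Normalizing Constants of Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal likelihoods and partition functions are integrals $Z=\int_{\mathbb R^d} e^{-f}$, and $f$ is often an average of $n$ black-box functions. We study how many component values are needed to estimate $\log Z$ within $\varepsilon$. Let $f$ be $\mu$-strongly convex with a known mode, let each component be $L$-smooth, and put $\kappa=L/\mu$. We give: a) an estimator, built on the function-value control variate of ZO-SVRG, that uses $\tilde O(\kappa^2d^2/\varepsilon^2)$ values for any $n$, and $\tilde O(\kappa d^2/\varepsilon^2)$ when the components are convex; b) a lower bound of $\tilde\Omega(\min\{n,\kappa^2\}d^2/\varepsilon^2)$ for all adaptive randomized algorithms, once $d$ exceeds a polylogarithm of $\kappa/\varepsilon$; and c) a lower bound of $\Omega(\kappa d^2/\varepsilon^2)$ for convex components and large $n$. The complexity is thus determined up to logarithms for every $n\ge\kappa^2$, and for every $n$ when $f$ is well conditioned. Even for a single function, the previous bounds differed by a factor of about $d$.

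## 1 Introduction

Bayesian model comparison and the evaluation of energy-based models both require normalizing constants. The potential is usually a sum over data. When its terms come from a simulator or a deployed model, an algorithm sees only their values. We call this zeroth-order (ZO) access.

The cost of integration under ZO access has been open. For one well-conditioned function, annealing uses $\tilde O(d^2/\varepsilon^2)$ values, while the best lower bound we know is $d^{1-o(1)}/\varepsilon^{2-o(1)}$ [3]. For finite sums, it was not known what the best possible saving from subsampling is.

Our starting point is ZO-SVRG, the optimization method of Liu et al. [1]. It takes the snapshot control variate of SVRG [2] and computes it from finite differences. The result is biased, so they analyze a surrogate objective for which it is unbiased. Integration is sensitive to such errors, since changing the potential by a relative amount $\varepsilon/d$ can move $\log Z$ by order $\varepsilon$.

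**Contributions.** We turn the ZO control variate into a surrogate potential with almost the same integral, and sample from it using random two-point differences of single components. For convex components, a multiscale rejection scheme improves the best previous dependence on $\kappa$ from quadratic to linear.

We then prove matching lower bounds. For $n\ge\kappa^2$ the complexity is $\tilde\Theta(\kappa^2d^2/\varepsilon^2)$, and it is $\tilde\Theta(nd+\kappa^2d^2/\varepsilon^2)$ if the mode must also be found. As a consequence, high-accuracy sampling in this regime costs $\tilde\Theta(\kappa^2d)$ values.

## 2 Related work

For a single potential with condition number $\kappa$, Ge, Lee and Lu [3] estimate $Z$ with $\tilde O((d^{4/3}\kappa+d^{7/6}\kappa^{7/6})/\varepsilon^2)$ first-order queries and prove the lower bound quoted above. Recent gradient samplers have subpolynomial dependence on $d$ [9, 10]. Running them with finite differences and full passes multiplies their cost by $nd$. ZO samplers use $\tilde O(\kappa d)$ values [4, 6], which gives $\tilde O(\kappa d^2/\varepsilon^2)$ for integration. For convex bodies, Gaussian cooling uses $\tilde O(d^3/\varepsilon^2)$ membership queries after rounding [7]. The $\tilde\Omega(d^2)$ volume lower bound of [8] concerns constant accuracy and imposes no bound on conditioning.

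For finite sums, control variates at the mode are standard in subsampling MCMC [11, 12]. The closest result is due to Lee, Shen and Tian [4, Theorem 3], who sample with $\tilde O(\kappa^2d)$ values when the components are convex and the mode is known. Our $\kappa^2$ upper bound is essentially their count combined with annealing, without the convexity assumption. Chen et al. [5] sample with $\tilde O(n+\kappa\sqrt{nd})$ gradients. They ask for dimension-dependent lower bounds and for the optimal complexity of finite-sum sampling.

We borrow several tools: path sampling [13], the proximal sampler [4, 14], acceptance tests with Gaussian noise [15], rejection of whole paths by a Poisson coin [5, 16, 17], and the forward–backward decomposition of reversible chains [18]. Our hard instances use a product of low-dimensional cells, as in [3]. We hide information in the variance of Gaussian coefficients and mask it across components.

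## 3 Preliminaries

We wish to estimate
$$Z=\int_{\mathbb R^d}e^{-f(x)}\,dx,\qquad f=\frac1n\sum_{i=1}^nf_i .$$
A query $(i,x)$ returns $f_i(x)$ exactly. An *$\varepsilon$-estimator* makes a bounded number of queries and, with probability at least $2/3$, outputs a number within $\varepsilon$ of $\log Z$. Throughout, $\varepsilon\le1/50$.

### 3.1 Assumptions

**A1:** Each $f_i$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz.

**A2:** The average $f$ is $\mu$-strongly convex and $\bar L$-smooth, with $\bar L\le L$.

**A3** (only where stated)**:** Each $f_i$ is convex.

The constants are known. Write $\kappa=L/\mu$ and $\bar\kappa=\bar L/\mu$. A *snapshot* is a pair $(\tilde x,f(\tilde x))$ with $\|\nabla f(\tilde x)\|\le\frac{\varepsilon}{10}\sqrt{\mu/d}$. A snapshot is given unless we say otherwise, and in the lower bounds it is the exact mode.

### 3.2 ZO control variate

SVRG subtracts from $f_i$ its linear part at $\tilde x$. Following [1], we replace that linear part by a two-point difference:
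$$h_i(x)=f_i(\tilde x+x)-f_i(\tilde x)+\frac{f_i(\tilde x-\nu x)-f_i(\tilde x)}{\nu},\qquad h=\frac1n\sum_ih_i. \tag{1}$$
One value of $h_i$ costs three queries. The difference is taken along $x$ itself, so linear terms cancel exactly. Taking it backward preserves convexity.

**Proposition 1.** *Let $\nu=\varepsilon/(10\kappa d)$. Under A1 and A2, each $h_i$ is $2L$-smooth with $h_i(0)=0$ and $\nabla h_i(0)=0$, and $h$ is $\mu$-strongly convex. Under A3, each $h_i$ is convex. Moreover,*
$$\Big|\log Z+f(\tilde x)-\log\int e^{-h}\Big|\le\varepsilon/4 .$$

**Proof:** See Appendix A.1. □

## 4 ZO variance-reduced integration

### 4.1 Variance reduction: from optimization to sampling

Rescale so that $\mu=1$. Suppose that the $h_i$ are $K$-smooth, with value and gradient zero at the origin, and that their average $h$ is 1-strongly convex. Set
$$(\chi,J)=(K,\lceil\log_4K\rceil)\ \text{ if all }h_i\text{ are convex},\qquad(\chi,J)=(K^2,0)\ \text{ otherwise}.$$
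For a target accuracy $\delta\in(0,1)$ and a large absolute constant $C_0$, put
$$\Lambda=\Big\lceil C_0\log\frac{2Kd}{\delta}\Big\rceil,\quad \eta=\frac1{1024\chi d\Lambda^{11}},\quad s=\frac1{3\Lambda},\quad B=\frac1\Lambda,\quad\tau_j=512\cdot4^jd\Lambda .$$

In the convex case, the *level* of $i$ at $y$ is the least $j\ge0$ with $h_i(y)\le\tau_j$. In the other case all levels are 0. Components of level $j$ have increments about $2^j$ times larger than those of level 0, but they make up only a $4^{-j}$ fraction of the sum. Their net effect is therefore small enough to be corrected once every $4^j$ steps.

A *trial* at a center $y$ uses no data. It draws $u\sim N(0,\eta I)$ and independent $Y_0,\dots,Y_J\sim N(0,s^2)$. With probability $\min\{1,\exp(-1-\sum_jY_j)\}$ it *moves*: it records the point $y+u$, and the next center is that point plus fresh $N(0,\eta I)$ noise. Otherwise the center stays at $y$.

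Consider a block of $4^j$ consecutive trials $(y_t,u_t,Y_{t,\cdot})$ with first center $y^\circ$. Let $\omega$ be a minibatch of $4^j$ independent uniform indices. For $j\ge1$, an index *survives* if $h_i(y^\circ)>\tau_j/16$. For $j=0$, the single index survives. If more than $\Lambda$ survive, counting multiplicity, all are discarded. With $[\cdot]_a$ denoting clipping to $[-a,a]$, define
$$q_{t,j}(\omega)=4^{-j}\sum_{i\text{ survives}}\mathbf 1\{i\text{ has level }j\text{ at }y_t\}\,\big[h_i(y_t+u_t)-h_i(y_t)\big]_{2^j\Lambda^{-4}}. \tag{2}$$
For two independent minibatches $\omega,\omega'$, set
$$W=\frac1{s^2}\sum_tq_{t,j}(\omega)Y_{t,j}-\frac1{2s^2}\sum_tq_{t,j}(\omega)q_{t,j}(\omega'). \tag{3}$$

**Algorithm 1: sampler**

*Block($j$)* produces $4^j$ trials from the current center.

1. Propose one trial if $j=0$. Otherwise propose the output of four consecutive calls to Block($j-1$).
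2. Draw $P\sim\mathrm{Poisson}(2B)$, and compute $P$ copies $W_1,\dots,W_P$ of (3) with fresh minibatches.
3. Return the proposal with probability $\prod_{m\le P}\frac{B+[W_m]_B}{2B}$. Otherwise discard it and go to step 1.

*Main routine.* Let $N=\lceil2\Lambda/\eta\rceil$, and let $T$ be the least multiple of $4^J$ that is at least $20N$. Draw $x_0\sim N(0,I/K)$ and start at the center $x_0+N(0,\eta I)$. Call Block($J$) $T/4^J$ times in succession. Return the $N$th recorded point, or 0 if there is none.

**Proposition 2.** *The output of Algorithm 1 is within total variation distance $\delta$ of $\pi\propto e^{-h}$. The expected number of evaluations of the $h_i$ is $O(\chi d\Lambda^{13})$.*

**Proof:** See Appendix A.2. □

### 4.2 The estimator and its complexity analysis

**Algorithm 2: estimator** (with $\mu=1$ and $K=2\kappa$)

1. Set $S=\log(1+5dK/\varepsilon)$, $M=\lceil200dS^2/\varepsilon^2\rceil$ and $\lambda_k=e^{kS/M}-1$.
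2. For $k=0,\dots,M-1$, draw $X_k$ from the density proportional to $e^{-h(x)-\lambda_k\|x\|^2/2}$. Use independent runs of Algorithm 1 with $\delta=1/(20M)$, after rescaling $x$ by $\sqrt{1+\lambda_k}$.
3. Return $-f(\tilde x)+\frac d2\log\frac{2\pi}{\lambda_M}+\frac12\sum_{k<M}(\lambda_{k+1}-\lambda_k)\|X_k\|^2$.

**Theorem 1.** *Under A1 and A2, there is an $\varepsilon$-estimator that uses*
$$O\Big(\min\{n\bar\kappa,\kappa^2\}\,\frac{d^2}{\varepsilon^2}\log^{15}\frac{\kappa d}{\varepsilon}\Big)$$
*queries. Under A3, $\kappa^2$ can be replaced by $\kappa$.*

**Proof:** See Appendix A.3. □

The snapshot can itself be computed by SVRG with coordinate differences.

**Corollary 1.** *Suppose that only a point within a known distance $R$ of the mode is given. Then Theorem 1 holds with $\tilde O(nd)$ additional queries, up to factors logarithmic in $2+R\sqrt\mu$.*

**Proof:** See Appendix A.3. □

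## 5 Optimality of the estimator

**Theorem 2.** *There are absolute constants $c,C>0$ for which the following holds. Let $\kappa\ge2$ and $k=\lceil2\log_2(100\kappa d/\varepsilon)\rceil$, and suppose that $d\ge\max\{k,C\varepsilon k^8\}$. Under A1 and A2, even with $\bar\kappa=2$, every $\varepsilon$-estimator needs at least*
$$c\,\min\{n,\kappa^2\}\,\frac{d^2}{\varepsilon^2k^{16}}$$
*queries. Under A3, it needs at least $cd^2/(\varepsilon^2k^{16})$ queries, for every $n\ge1$.*

**Proof:** See Appendix A.4. □

The proof perturbs a Gaussian potential by a random field. Up to logarithms, $\log Z$ has sensitivity $d$ to the variance of this field, while one value carries only constant Fisher information about that variance. Independent masks on the components reduce the information by a further factor of $\min\{n,\kappa^2\}$.

For $n=1$ and bounded $\kappa$, the optimal ZO cost is therefore $\tilde\Theta(d^2/\varepsilon^2)$. This is polynomially larger than the first-order cost in [3]. The next two bounds account for the remaining terms.

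**Theorem 3.** *Assume A1–A3, with $\kappa\ge2$ and $\bar\kappa=2$.*

*(i) If $n\ge6\kappa d^2/\varepsilon^2$, every $\varepsilon$-estimator needs $10^{-4}\kappa d^2/\varepsilon^2$ queries, even if each query reveals an entire component.*

*(ii) Without a snapshot, and with $R=100\sqrt{nd/\mu}$, every $\varepsilon$-estimator needs $nd$ queries.*

**Proof:** See Appendix A.5. □

**Table 1:** Value queries given a snapshot, in units of $d^2/\varepsilon^2$ and up to logarithms.

| Method | Components | Upper bound | Lower bound |
|---|---|---|---|
| Annealing with full passes [3, 4] | smooth | $n\bar\kappa$ | $d^{-1-o(1)}\varepsilon^{o(1)}$ [3] |
| Annealing with [4, Theorem 3] | smooth, convex | $\kappa^2$ | as above |
| This paper | smooth | $\min\{n\bar\kappa,\kappa^2\}$ | $\min\{n,\kappa^2\}$ |
| This paper | smooth, convex | $\min\{n\bar\kappa,\kappa\}$ | $1$; $\kappa$ if $n\ge6\kappa d^2/\varepsilon^2$ |

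## 6 Applications

**Black-box model comparison.** Consider $n$ negative log-likelihood terms that are each $L_0$-smooth, and a negative log-prior that is $nL_0$-smooth. Suppose that the posterior potential is $n\mu_0$-strongly convex. Then $\kappa\le2L_0/\mu_0$, and Corollary 1 estimates the marginal likelihood with $\tilde O(nd+\kappa^2d^2/\varepsilon^2)$ likelihood evaluations. The term involving $\varepsilon^{-2}$ does not grow with $n$. The posterior need not be close to Gaussian.

**Sampling from finite sums.** For value queries and $n\ge\kappa^2$, the following answers the finite-sum question of [5] on the class A1–A2.

**Corollary 2.** *Assume A1 and A2, and let the mode be given. Then $\tilde O(\kappa^2d)$ expected queries suffice to sample from the density proportional to $e^{-f}$, with polylogarithmic dependence on the total variation error. Conversely, suppose that the conditions of Theorem 2 hold with $\varepsilon=1/50$. Then reaching error $c'/(d\log^2(\kappa d))$, for a small absolute constant $c'$, requires $\tilde\Omega(\min\{n,\kappa^2\}d)$ expected queries.*

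**Proof:** See Appendix A.6. □

## 7 Conclusion

A snapshot control variate computed from function values gives optimal estimators of normalizing constants, up to logarithms. For smooth components this holds whenever $n\ge\kappa^2$ or $\bar\kappa$ is bounded. For convex components it holds whenever $n\ge6\kappa d^2/\varepsilon^2$ or $\kappa$ is bounded.

Outside these regimes our bounds do not match. They differ by at most $\bar\kappa$ for smooth components and at most $\kappa$ for convex ones, and accelerated full-pass methods may be better there. We have not optimized the logarithmic factors or studied noisy evaluations.

## A Supplementary material

Lemmas 2–4, which collect standard facts, are stated in Appendix A.7.

### A.1 Proof of Proposition 1

Let $D_i(x)=f_i(\tilde x+x)-f_i(\tilde x)-\langle\nabla f_i(\tilde x),x\rangle$, and let $D$ be the average of the $D_i$. Then
$$h_i(x)=D_i(x)+D_i(-\nu x)/\nu,$$
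which gives the claims about smoothness, convexity and the origin.

Next, $0\le h-D\le\nu L\|x\|^2/2\le\nu\kappa D$. Lemma 2(b) gives
$$0\le\log\int e^{-D}-\log\int e^{-h}\le d\nu\kappa=\varepsilon/10. \tag{4}$$
With $g=\nabla f(\tilde x)$, we have $Ze^{f(\tilde x)}=\int e^{-D-\langle g,x\rangle}$. Under the density proportional to $e^{-D}$, Jensen's inequality and Lemma 3 give
$$|\log\mathbb Ee^{-\langle g,x\rangle}|\le\|g\|\sqrt{d/\mu}+\frac{\|g\|^2}{2\mu}\le\frac\varepsilon{10}+\frac{\varepsilon^2}{200}.$$
Adding the two errors proves the claim. □

### A.2 Proof of Proposition 2

Put $\sigma=\Lambda^{-5}$ and $H=32d\Lambda$. Then $\tau_j=16\cdot4^jH$ and $2\chi\tau_0\eta=\sigma^2$. For large $C_0$ we have $\Lambda\ge\max\{3,J+1,\log(2\sqrt K)\}$. By (2),
$$|q_{t,j}(\omega)|\le2^{-j}\Lambda^{-3}\quad\text{always}. \tag{5}$$

For each $j$, divide time into consecutive blocks of length $4^j$. Let $\theta_{t,j}=\mathbb E_\omega q_{t,j}(\omega)$, computed with the first center of the current such block. It is determined before $Y_{t,\cdot}$ is drawn.

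For $-1\le j\le J$, let $\mathsf P_j$ be the process of trials in which $Y_{t,l}\sim N(\theta_{t,l},s^2)$ for $l\le j$ and $Y_{t,l}\sim N(0,s^2)$ for $l>j$. We show that the algorithm simulates $\mathsf P_J$, and that $\mathsf P_J$ simulates the proximal sampler.

**Step 1: the algorithm simulates $\mathsf P_J$.** On a block of length $4^j$ with a given first center, the density of $\mathsf P_j$ with respect to $\mathsf P_{j-1}$ is $e^{\bar W}$, where
$$\bar W=\sum_t\Big(\frac{\theta_{t,j}Y_{t,j}}{s^2}-\frac{\theta_{t,j}^2}{2s^2}\Big)=\mathbb E_{\omega,\omega'}W .$$
Let $w=\mathbb E_{\omega,\omega'}[W]_B$. By the Poisson generating function, a proposal is returned with probability $e^{w-B}\ge e^{-2B}$. Each call therefore makes at most $e^{2B}$ attempts in expectation.

Fix $\omega,\omega'$ and work under $\mathsf P_{j-1}$. By (5), the first term of (3) is a martingale with conditionally Gaussian increments and total variance at most $9\Lambda^{-4}$. The second term is at most $4.5\Lambda^{-4}$ in absolute value. Hence $\mathbb Ee^{\Lambda^2|W|}\le2e^5$.

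The function $\Phi(z)=(e^{|z|}-e^B)_+$ is convex and satisfies
$$e^B(|z|-B)_+\le\Phi(z)\le e^Be^{\Lambda^2(|z|-B)} .$$
Lemma 2(c) and Jensen's inequality give
$$\mathbb E|e^w-e^{\bar W}|\le e^B\,\mathbb E(|W|-B)_++\mathbb E\Phi(\bar W)\le2\,\mathbb E\Phi(W)\le4e^{6-\Lambda}.$$
With exact $\mathsf P_{j-1}$ proposals, Block($j$) would return the law with density proportional to $e^w$. That law is within total variation distance $4e^{6-\Lambda}$ of $\mathsf P_j$.

Let $e_j$ be the total variation error of the actual Block($j$), maximized over first centers, and set $e_{-1}=0$. Coupling the attempts one at a time gives
$$e_j\le4e^{2B}e_{j-1}+4e^{6-\Lambda}.$$
Since $B(J+1)\le1$, we get $e_J=O(4^Je^{-\Lambda})$. The whole run is thus within $O(Te^{-\Lambda})$ of $\mathsf P_J$.

**Step 2: typical paths of the proximal sampler.** Let $x_0,z_0,x_1,z_1,\dots$ be the chain of Lemma 4. Call it *good* if
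$$h(z_k)\le H,\qquad\|z_k-z_l\|^2\le\eta H|k-l|\qquad(0\le k,l\le T). \tag{6}$$

First suppose that $x_0\sim\pi$. Lemma 2(b) gives $\mathbb E_\pi e^{h/2}\le2^d$. Also $\mathbb Ee^{\|\zeta\|^2/4}=2^{d/2}$ for $\zeta\sim N(0,I)$. So each of the events $h(x_k)>H/4$ and $\|\zeta\|^2>H/4$ has probability at most $2^de^{-2d\Lambda}$. If both $h(x_k)$ and $\|z_k-x_k\|^2/\eta$ are at most $H/4$, then Lemma 2(a) gives $h(z_k)\le H$.

For $k<l$, write
$$z_l-z_k=\sum_{m=k+1}^l(z_m-x_m)-\sum_{m=k}^{l-1}(z_m-x_{m+1}).$$
The first sum has law $N(0,(l-k)\eta I)$. So does the second, because the stationary Gibbs chain is invariant under time reversal. A union bound shows that (6) fails with probability $O(T^22^de^{-2d\Lambda})$.

Our actual start $N(0,I/K)$ has density at most $K^{d/2}$ with respect to $\pi$, because $\|x\|^2/2\le h(x)\le K\|x\|^2/2$. From that start, (6) fails with probability $O(T^2e^{-\Lambda})$.

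**Step 3: one trial of $\mathsf P_J$.** Suppose that the successive centers so far satisfy (6), and let $y$ be the current center. Write
$$\Delta_i=h_i(y+u)-h_i(y),\qquad\Delta=h(y+u)-h(y),\qquad\theta=\sum_j\theta_{t,j}.$$
We claim that
$$\mathbb E_u|\theta-\Delta|\le6\cdot2^Je^{-\Lambda}. \tag{7}$$

In the convex case, $0\le h_i(y)\le K\|y\|^2/2\le KH\le\tau_J$, so every level is at most $J$. If $i$ has level $j\ge1$, then $h_i(y)>\tau_j/4$. By Lemma 2(a) and (6),
$$\sqrt{h_i(y^\circ)}>\tfrac12\sqrt{\tau_j}-\sqrt{K\eta4^jH/2}\ge\tfrac14\sqrt{\tau_j}.$$
Thus screening removes no index of level $j$.

By Markov's inequality, a uniform index survives with probability at most $16H/\tau_j=4^{-j}$. The probability that more than $\Lambda$ survive is then at most $1/(\Lambda+1)!\le e^{-\Lambda}$. Discarding therefore changes $\theta_{t,j}$ by at most $2^je^{-\Lambda}$.

It remains to bound the effect of clipping. If $i$ has level $j$, then $\|\nabla h_i(y)\|^2\le2\chi\tau_j$. In the convex case this is Lemma 2(a). Otherwise it follows from $\|\nabla h_i(y)\|^2\le K^2\|y\|^2\le2K^2H$.

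Write $u=\sqrt\eta\,\zeta$. Smoothness gives
$$X:=\frac{|\Delta_i|}{2^j\sigma}\le|G|+\frac{\|\zeta\|^2}{2048d},$$
where $G$ is a centered Gaussian of variance at most 1. Cauchy–Schwarz gives $\mathbb Ee^X\le4$. The expected clipping error is therefore $2^j\sigma\,\mathbb E(X-\Lambda)_+\le4\cdot2^je^{-\Lambda}$. Averaging over $i$ and adding the discarding errors proves (7).

Given $u$, the trial moves with probability
$$p(u)=\mathbb E\min\{1,e^{-1-\theta-\xi}\},\qquad\xi\sim N(0,v),\quad v=(J+1)s^2\le\frac1{9\Lambda}.$$
By (5), $|\theta|\le1/2$ for every history, so $1/9\le p(u)\le2/3$ always. Also
$$0\le e^{-1+v/2-\theta}-p(u)\le\mathbb Ee^{4\Lambda(-1/2-\xi)}\le e^{-\Lambda}.$$

By convexity of $h$, we have $-\Delta\le-\langle\nabla h(y),u\rangle$. The right side is Gaussian with variance at most $2KH\eta\le\sigma^2$. Hence
$$\mathbb E(e^{-\Delta}-e)_+\le e\,\mathbb Ee^{\Lambda(-\Delta-1)}\le e^{2-\Lambda}.$$
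Put $p^*(u)=e^{-1+v/2-\Delta}$. The last two displays, (7) and Lemma 2(c) yield
$$\mathbb E_u|p(u)-p^*(u)|=O(2^Je^{-\Lambda}). \tag{8}$$

**Step 4: accuracy and cost.** Define a reference process as follows. At center $y$, it moves with probability $\min\{1,\mathbb E_up^*(u)\}$. When it moves, it records a point with density proportional to $e^{-h(x)-\|x-y\|^2/(2\eta)}$, and chooses the next center as in a trial. Its recorded points and successive centers form exactly the proximal sampler.

While (6) holds, (8) and $p\le2/3$ give $\mathbb E_up^*\le1$. One trial of the reference process can then be coupled with one trial of $\mathsf P_J$, with failure probability bounded by (8). Together with Step 2, the two processes record the same points except with probability $O(T^2e^{-\Lambda})$.

Since $p\ge1/9$, Hoeffding's inequality shows that $\mathsf P_J$ makes at least $N$ moves except with probability $e^{-T/140}$. By Lemma 4 and Pinsker's inequality, $x_N$ is within $\sqrt{d\log K}\,e^{-\Lambda}$ of $\pi$. The total error is $O(T^2e^{-\Lambda})$. Since $T=O(\chi d\Lambda^{12})$, it is at most $\delta$ for large $C_0$.

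The expected number of attempts made by all calls to Block($j$) is at most $e^{2B(J-j+1)}T/4^j\le e^2T/4^j$. Step 2 of such an attempt uses $4B$ minibatches on average. Each minibatch costs $4^j$ evaluations for screening and at most $2\Lambda4^j$ for (2). Summing over $j$ gives $O(T\Lambda)$ evaluations. □

### A.3 Proofs of Theorem 1 and Corollary 1

Rescaling to $\mu=1$ changes $\log Z$ by a known amount. Let
$$Z(\lambda)=\int e^{-h-\lambda\|x\|^2/2},\qquad\Psi(\lambda)=\tfrac12\mathbb E_\lambda\|x\|^2,$$
where $\mathbb E_\lambda$ refers to the corresponding density. Then $(\log Z(\lambda))'=-\Psi(\lambda)$, and $\Psi$ is decreasing. Lemma 3 gives
$$\Psi(\lambda)\le\frac d{2(1+\lambda)},\qquad\operatorname{Var}_\lambda\big(\tfrac12\|x\|^2\big)\le\frac d{(1+\lambda)^2}.$$
Since $0\le h\le K\|x\|^2/2$,
$$\Big|\log Z(\lambda_M)-\frac d2\log\frac{2\pi}{\lambda_M}\Big|\le\frac{dK}{2\lambda_M}=\frac\varepsilon{10}.$$

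Put $\gamma=e^{S/M}-1\le2S/M$, so that $\lambda_{k+1}-\lambda_k=\gamma(1+\lambda_k)$. With exact samples, the sum in Algorithm 2 has variance at most $M\gamma^2d\le\varepsilon^2/50$. By monotonicity and summation by parts, its bias for $\int_0^{\lambda_M}\Psi$ is at most
$$\gamma\sum_{k<M}(1+\lambda_k)\big(\Psi(\lambda_k)-\Psi(\lambda_{k+1})\big)\le\frac{\gamma d}2(1+M\gamma)\le\frac\varepsilon{10}.$$
Chebyshev's inequality and Proposition 1 bound the total error by $\varepsilon(\frac12+\frac1{10}+\frac1{10}+\frac14)<\varepsilon$, except with probability $0.08$.

After rescaling, the components $h_i+\lambda_k\|x\|^2/2$ satisfy the hypotheses of Proposition 2 with the same $K$. Inexact sampling adds failure probability $0.05$. Stopping at twenty times the expected cost adds another $0.05$. The cost is $O(M\chi d\Lambda^{13})$, which gives the bounds involving $\kappa^2$ and $\kappa$.

For the bound involving $n\bar\kappa$, treat $f$ as a single convex component whose values cost $n$ queries each. This proves Theorem 1.

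For Corollary 1, SVRG reduces the expected optimality gap by a constant factor using $O(n+\kappa)$ component gradients under A3 [2], and $O(n+\kappa^2)$ without A3 [19]. Gradient descent uses $O(n\bar\kappa)$. Logarithmically many such rounds produce a valid $\tilde x$ with probability $0.9$.

Replace each gradient by forward differences with spacing $t$. This costs $d+1$ values and has error at most $Lt\sqrt d/2$. The run consists of finitely many updates with known Lipschitz constants, so a small enough $t$, fixed in advance, changes its output by less than any prescribed amount. One more pass gives $f(\tilde x)$. Apart from $\tilde O(nd)$, these costs are absorbed by Theorem 1, and the total failure probability is at most $0.28$. □

### A.4 Proof of Theorem 2

We first bound what adaptive measurements can reveal about a variance.

**Lemma 1.** *Let $w\sim N(0,\beta I_D)$ with $\beta\in[1,2]$. An algorithm adaptively chooses $Q$ unit vectors $\phi_t$ and observes $\langle\phi_t,w\rangle$ plus fresh $N(0,r)$ noise. For every event $A$ determined by its transcript,*
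$$\Big|\frac{d}{d\beta}\mathbb P_\beta(A)\Big|\le\sqrt{3Q/r}.$$

**Proof:** Fix the algorithm's random seed. After $t$ observations, the posterior of $w$ is Gaussian, say $N(m_t,C_t)$, with $0\preceq C_t\preceq2I$. For the next query $\phi$, put $g_t=C_t\phi/\sqrt{\phi^\top C_t\phi+r}$. The posterior update is
$$m_{t+1}=m_t+g_t\zeta_t,\qquad C_{t+1}=C_t-g_tg_t^\top,$$
where $\zeta_t$ is standard normal given the past. Note that $\|g_t\|^2\le\min\{2,4/r\}$.

The posterior mean of $\|w\|^2$ is the martingale $V_t=\|m_t\|^2+\operatorname{tr}C_t$. Its increment is $2\langle m_t,g_t\rangle\zeta_t+\|g_t\|^2(\zeta_t^2-1)$. Therefore
$$\operatorname{Var}V_Q=\sum_t\mathbb E\big[4\langle m_t,g_t\rangle^2+2\|g_t\|^4\big].$$

To control the first term, let $U_t=m_t^\top C_tm_t\ge0$, so that $U_0=0$. The update gives
$$\mathbb E[U_{t+1}\mid\text{past}]\le U_t-\langle m_t,g_t\rangle^2+2\|g_t\|^2 .$$
Summing yields $\sum_t\mathbb E\langle m_t,g_t\rangle^2\le8Q/r$. Hence $\operatorname{Var}V_Q\le48Q/r$.

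Given $w$, the law of the transcript does not depend on $\beta$. Differentiating the prior density gives
$$\frac d{d\beta}\mathbb P_\beta(A)=\frac{\operatorname{Cov}(\mathbf 1_A,\|w\|^2)}{2\beta^2}=\frac{\operatorname{Cov}(\mathbf 1_A,V_Q)}{2\beta^2}.$$
Cauchy–Schwarz and $\operatorname{Var}\mathbf 1_A\le1/4$ finish the proof. □

**The instances.** By scaling, take $\mu=2/3$. Choose $\ell=\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates, and write $x_I$ for the part of $x$ in block $I$. Define
$$\psi(t)=3u^2-2u^3\ \text{ with }u=\min\{k|t|,1\},\qquad b(y)=\prod_{j=1}^k\psi(y_j),\qquad a=\frac1{72k^{7/2}}.$$
For a vector $v$ indexed by pairs $(I,z)$ with $z\in\{\pm1\}^k$, set
$$F_v(x)=\tfrac12\|x\|^2+a\sum_Iv_{I,\operatorname{sign}(x_I)}\,b(x_I).$$

Both $b$ and $\nabla b$ vanish on the coordinate hyperplanes. Since $|\psi'|\le1.5k$ and $|\psi''|\le6k^2$, we have $\|\nabla^2b\|\le6k^3$ almost everywhere. Thus $F_v-\frac12\|x\|^2$ is $6k^3a\|v\|_\infty$-smooth. Also $F_v(0)=0$ and $\nabla F_v(0)=0$.

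Fix an integer $1\le r\le\min\{n,\kappa^2\}$. Split the components into $r$ groups as evenly as possible, so that their proportions satisfy $p_g\le2/r$. Draw $w\sim N(0,\beta I)$ and independent masks $\xi_g\sim N(0,rI)$. Every component in group $g$ equals $F_{w+\xi_g}$. Then $f=F_{\bar w}$, where
$$\bar w=w+\sum_gp_g\xi_g\sim N(0,(\beta+\beta_0)I),\qquad\beta_0=r\sum_gp_g^2\le2 .$$

The coordinates of $\bar w$ have variance at most 4. Those of $w+\xi_g$ have variance at most $1.5\kappa^2$. There are at most $2\kappa^2d2^k\le4^k/5000$ of these coordinates in total. A Gaussian union bound shows that, with probability at least $0.999$,
$$\|\bar w\|_\infty\le4\sqrt k,\qquad\max_g\|w+\xi_g\|_\infty\le2\kappa\sqrt k .$$

On this event, $f$ is $\frac23$-strongly convex and $\frac43$-smooth. Each component has smoothness at most $1+\kappa/6\le\kappa\mu$. So A1 and A2 hold, and the snapshot $(0,0)$ carries no information. When $r=1$, every component equals $f$, and A3 holds too.

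**The integral determines $\beta$.** Let $y\sim N(0,I_k)$ and $\varphi(t)=\mathbb Ee^{-atb(y)}$. The signs of $y$ are independent of $b(y)$, so
$$Z=(2\pi)^{d/2}\prod_IA_I,\qquad A_I=2^{-k}\sum_z\varphi(\bar w_{I,z}).$$
The $A_I$ are independent. Their common mean is
$$m(\beta)=\mathbb E\exp\big(a^2(\beta+\beta_0)b(y)^2/2\big)\ge1,$$
and their variance is at most $2^{-k}e^{8a^2}\le2^{1-k}$.

It follows that $\prod_I(A_I/m(\beta))$ has mean 1 and variance at most $4d2^{-k}\le4\cdot10^{-4}\varepsilon^2$. By Chebyshev's inequality, with probability at least $0.998$, $\log Z$ is within $\varepsilon$ of
$$\Gamma(\beta)=\tfrac d2\log(2\pi)+\ell\log m(\beta).$$

We have $0\le b\le1$ and $\mathbb P(b(y)=1)\ge(1-0.8/k)^k\ge1/3$. Differentiating gives $\Gamma'(\beta)\ge\ell a^2/6$. Put
$$\rho=\frac{30\varepsilon}{\ell a^2}=O(\varepsilon k^8/d).$$
The hypothesis on $d$ ensures $\rho\le1$, and then $\Gamma(1+\rho)-\Gamma(1)\ge5\varepsilon$.

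Run an $\varepsilon$-estimator with query cap $Q$ on this random instance. With probability at least $0.66$, its output is within $2\varepsilon$ of $\Gamma(\beta)$. Let $A$ be the event that the output exceeds the midpoint of $\Gamma(1)$ and $\Gamma(1+\rho)$. Then
$$\mathbb P_{1+\rho}(A)-\mathbb P_1(A)\ge0.32 .$$

**The queries reveal little about $\beta$.** After subtracting $\|x\|^2/2$, a query to group $g$ returns a known linear functional of $w+\xi_g$. Apply Gram–Schmidt within each group, and answer linearly dependent queries from earlier answers.

Each remaining query has the form $\langle\phi,w\rangle+\langle\phi,\xi_g\rangle$, where $\phi$ is a unit vector orthogonal to the earlier queries in that group. Given $w$ and the past, the second term is $N(0,r)$. Lemma 1 therefore applies, and gives $0.32\le\rho\sqrt{3Q/r}$. Hence
$$Q\ge\frac r{30\rho^2}=\Omega\Big(\frac{rd^2}{\varepsilon^2k^{16}}\Big).$$
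Take $r=\min\{n,\lfloor\kappa^2\rfloor\}$ for the first claim and $r=1$ for the second. □

### A.5 Proof of Theorem 3

Take $\mu=1$.

(i) Let $f_i(x)=\frac12(1+(\kappa-1)\xi_i)\|x\|^2$. The $\xi_i$ are independent Bernoulli variables with mean either $p$ or $p(1+\rho)$, where
$$p=\frac1{4(\kappa-1)},\qquad\rho=\frac{50\varepsilon}d\le1 .$$
By Chebyshev's inequality, their average $\hat p$ is within $p\rho/4$ of its mean, except with probability $32/(np\rho^2)\le0.01$. On this event $f$ is 2-smooth.

We have $\log Z=\frac d2\log\frac{2\pi}{1+(\kappa-1)\hat p}$. Its possible values under the two hypotheses are separated by at least $d\rho/24>2\varepsilon$. The two laws of the estimator's transcript must therefore be at total variation distance at least $0.32$.

Each query reveals at most one new Bernoulli variable, which contributes at most $\frac43p\rho^2$ to their KL divergence. Pinsker's inequality gives $Q\ge0.15/(p\rho^2)\ge10^{-4}\kappa d^2/\varepsilon^2$.

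(ii) Let $f_i(x)=\frac12\|x\|^2+\langle a_i,x\rangle$ with independent $a_i\sim N(0,100n^2I)$, and let $\bar a$ be their average. The mode $-\bar a$ lies within $R$ of the origin with probability at least $0.99$. Also $\log Z=\frac d2\log(2\pi)+\frac12\|\bar a\|^2$.

After fewer than $nd$ queries, some component $i$ has been queried fewer than $d$ times. Choose a unit vector $v$ orthogonal to those query points. Condition on the transcript and on all coefficients except $\langle a_i,v\rangle$. Then $\langle\bar a,v\rangle$ is Gaussian with standard deviation 10.

The set of $t$ for which $t^2/2$ lies in a given interval of length $2\varepsilon$ has measure at most $4\sqrt\varepsilon$. So the estimator succeeds with probability at most $4\sqrt\varepsilon/(10\sqrt{2\pi})<0.16$, a contradiction. □

### A.6 Proof of Corollary 2

For the upper bound, use (1) at the exact mode with $\nu=\delta/(\kappa d)$. As in (4), $e^{-h}\le e^{-D}$ and $\int e^{-h}\ge e^{-\delta}\int e^{-D}$. The two normalized densities are therefore within total variation distance $\delta$, and Proposition 2 applies.

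For the lower bound, run Algorithm 2 with $\varepsilon=1/50$, with $h(x)=f(\tilde x+x)-f(\tilde x)$, and with the given sampler in place of Algorithm 1. After rescaling, every annealed target satisfies A1 and A2 with the same constants and has a known mode. The proof of Theorem 1 then gives an $\varepsilon$-estimator from $M=O(d\log^2(\kappa d))$ samples, each of accuracy $1/(20M)$. Dividing the bound of Theorem 2 by $20M$ proves the claim. □

### A.7 Auxiliary lemmas

**Lemma 2.**

*(a) If $g\ge0$ is $K$-smooth on $\mathbb R^d$, then $\|\nabla g\|^2\le2Kg$, and $\sqrt g$ is $\sqrt{K/2}$-Lipschitz.*

*(b) If $g$ is convex with $g(0)=0$, and $t\ge1$, then $\int e^{-g}\le t^d\int e^{-tg}$.*

*(c) If $a\le b$, then $|e^a-e^c|\le e^b|a-c|+(e^c-e^b)_+$ for every real $c$.*

**Proof:** For (a), use $0\le g(x-\nabla g(x)/K)\le g(x)-\|\nabla g(x)\|^2/(2K)$. For (b), use $tg(x)\le g(tx)$ and change variables. For (c), apply the mean value theorem between $a$ and $\min\{b,c\}$. □

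**Lemma 3** ([20]). *Let $g$ be $\alpha$-strongly convex and minimized at 0. The density proportional to $e^{-g}$ satisfies the log-Sobolev inequality with constant $\alpha$, and*
$$\operatorname{Var}\phi\le\frac{\mathbb E\|\nabla\phi\|^2}\alpha,\qquad\log\mathbb Ee^{\langle v,x-\mathbb Ex\rangle}\le\frac{\|v\|^2}{2\alpha},\qquad\mathbb E\|x\|^2\le\frac d\alpha .$$

The last bound follows from the integration-by-parts identity $\mathbb E\langle x,\nabla g(x)\rangle=d$.

**Lemma 4** ([14, Theorem 3]). *Let $\pi\propto e^{-h}$ with $h$ 1-strongly convex. Draw $z_k\sim N(x_k,\eta I)$, and draw $x_{k+1}$ from the density proportional to $e^{-h(x)-\|x-z_k\|^2/(2\eta)}$. Then*
$$\mathrm{KL}(\mathrm{law}(x_k)\,\|\,\pi)\le(1+\eta)^{-2k}\,\mathrm{KL}(\mathrm{law}(x_0)\,\|\,\pi).$$
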